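\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Mutual information for the stochastic block model\\
by a configuration-dependent interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the replica formula for the mutual information of the dense two-groups stochastic block model with arbitrary group proportions. The graph is interpolated with a Gaussian field whose strength may depend on the configuration on which it acts. A constant strength yields the upper bound, and a strength proportional to the overlap with the hidden labels yields the lower bound. In both cases the remainder has a sign, so no concentration of the overlap or of the free energy of the graph is needed. The proof covers all dense regimes and gives an explicit error rate.
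\end{abstract}

\section{Introduction}

In the stochastic block model (SBM) each node of a graph carries a hidden label, and two nodes are joined with a probability determined by their labels \cite{HLL}. The mutual information between the labels and the graph measures how much of the community structure can be inferred, and its singularities in the large size limit locate the information theoretic thresholds; see the survey \cite{Abbe}. This paper concerns two groups, possibly of unequal sizes, when the average degree diverges.

The limit is given by a one-dimensional variational problem, the \emph{replica formula}, predicted in \cite{LKZ}. It was proved for equal groups by Deshpande, Abbe and Montanari \cite{DAM}, and for unequal groups, with the degree sent to infinity after the number of nodes, by Lelarge and Miolane \cite{LM}. Both works first reduce the SBM to Gaussian rank-one matrix estimation, a problem which has also been solved by spatial coupling \cite{BDM} and by Hamilton--Jacobi equations \cite{Mourrat}. Barbier, Chan and Macris \cite{BCM} treated unequal groups with degrees growing up to linearly, by applying the adaptive interpolation method \cite{BM} to the graph itself. They tune the strength of a Gaussian side channel to the \emph{mean} overlap through a differential equation. They must then show that the overlap concentrates, which requires a perturbation of the model and the concentration of its free energy.

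The shortest proof we know for the Gaussian problem, and the one closest to ours, is that of El Alaoui and Krzakala \cite{EK}. They slice the partition function according to the overlap with the signal, use concentration of the free energy of each slice to exchange a maximum with an expectation, apply Guerra's bound \cite{Guerra} to each slice, and identify the resulting max-min formula. To reach the SBM one must add a universality theorem.

Here we let the strength of the Gaussian field be a \emph{function of the configuration}. It can then be tuned to the overlap itself instead of its mean. The term of the sum rule that would call for concentration vanishes identically, and what remains is a square plus a variance, both of the favourable sign. Compared with \cite{BCM}, there is no differential equation, no perturbation, and no concentration of the overlap or of the interpolating free energy. Compared with the route through \cite{EK}, there is no universality step, no slicing of the interacting system, no concentration of measure inequality, and no max-min formula. The only fluctuation we estimate is the variance of an average of i.i.d.\ variables.

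Several ingredients are borrowed. The upper bound is the argument of \cite{KM,KXZ}. The observation that the square involving two replicas can be discarded in the lower bound is used in \cite{KXZ,EK}, and matching the field to the overlap with the signal is done slice by slice in \cite{EK}. Auxiliary fields with a configuration-dependent amplitude are familiar from Gaussian comparison inequalities \cite{Gordon}. Interpolating by deleting interactions is standard for diluted spin glasses \cite{FL,PT}, and the second order expansion of the likelihood is the mechanism behind channel universality \cite{LKZ,DAM,KXZ}. What is new, to our knowledge, is the sum rule \eqref{eq:sumrule} with a configuration-dependent strength, from which both bounds follow.

\section{Setting and results: two groups of arbitrary proportions}

We use the parametrization of \cite{BCM}. Fix $r\in(0,1/2]$ and set $K\equiv\sqrt{(1-r)/r}\ge1$. The labels $X_1,\dots,X_n$ are i.i.d.\ in $\cX\equiv\{K,-1/K\}$ with law
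\[
\PP_r\equiv r\,\delta_K+(1-r)\,\delta_{-1/K}\,,
\]
which has mean $0$ and variance $1$. Renaming the two labels $\pm1$ does not affect the mutual information. Given $\bm X$, the entries $G_{ij}\in\{0,1\}$, $i<j$, of the graph $\bm G$ are independent and
\[
\PP(G_{ij}=1\,|\,\bm X)=\bar p_n+\Delta_nX_iX_j\,,
\]
where $\bar p_n\in(0,1)$ and $\Delta_n$ has either sign. Define
\[
\lambda_n\equiv\frac{n\Delta_n^2}{\bar p_n(1-\bar p_n)}\,,\qquad
\eps_n\equiv\frac1{\sqrt{n\bar p_n(1-\bar p_n)}}\ge\frac2{\sqrt n}\,.
\]
The dense regime is specified by two conditions:
\begin{itemize}
\item[(h1)] $n\bar p_n(1-\bar p_n)\to\infty$, that is, $\eps_n\to0$;
\item[(h2)] $\lambda_n\to\lambda<\infty$.
\end{itemize}
For independent $X\sim\PP_r$ and $Z\sim\mathcal N(0,1)$, and $q\ge0$, let
\[
\psi(q)\equiv\E\ln\sum_{x\in\cX}\PP_r(x)\,e^{\sqrt q\,Zx+qXx-\frac q2x^2},\qquad
\Psi(q,\lambda,r)\equiv\frac\lambda4+\frac{q^2}{4\lambda}-\psi(q)\,.
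\]
The replica formula states that under (h1) and (h2)
\begin{equation}\label{eq:replica}
\lim_{n\to\infty}\frac1nI(\bm X;\bm G)=\min_{q\in[0,\lambda]}\Psi(q,\lambda,r)\,,
\end{equation}
where the right side is read as $0$ if $\lambda=0$.

We prove a finite size version. Fix $\Lambda>0$ and suppose that
\begin{equation}\label{eq:standing}
0<\lambda_n\le\Lambda\,,\qquad K^2\sqrt\Lambda\,\eps_n\le\tfrac12\,.
\end{equation}
Throughout, $C$ and the constants implicit in $\cO(\cdot)$ depend only on $r$ and $\Lambda$.

\begin{theorem}[Upper bound]\label{thm:ub}
If \eqref{eq:standing} holds, then
\[
\frac1nI(\bm X;\bm G)\le\min_{q\in[0,\lambda_n]}\Psi(q,\lambda_n,r)+C\eps_n\,.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lb}
If \eqref{eq:standing} holds, then
\[
\frac1nI(\bm X;\bm G)\ge\min_{q\in[0,\lambda_n]}\Psi(q,\lambda_n,r)-C\eps_n\,.
\]
\end{theorem}

\emph{Remark 1:} These bounds imply \eqref{eq:replica}. Take $\Lambda=\lambda+1$. For large $n$, either \eqref{eq:standing} holds, or $\lambda_n=0$ and $I(\bm X;\bm G)=0$. Moreover the right side of \eqref{eq:replica} equals $\min_{m\in[0,1]}\{\lambda(1+m^2)/4-\psi(\lambda m)\}$, which is continuous in $\lambda\ge0$.

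\smallskip
\emph{Remark 2:} The minimum of $\Psi$ over $[0,\lambda]$ is also its minimum over $[0,\infty)$. Indeed, the law of $Y=\sqrt qX+Z$ has density
\begin{equation}\label{eq:L}
L_q(y)\equiv\sum_{x\in\cX}\PP_r(x)\,e^{\sqrt q\,yx-\frac q2x^2}
\end{equation}
with respect to $\mathcal N(0,1)$, and $\psi(q)=\E\ln L_q(Y)$. Hence $I(X;Y)=q/2-\psi(q)$ and
\[
\Psi(q,\lambda,r)=\frac{(q-\lambda)^2}{4\lambda}+I(X;\sqrt qX+Z)\,.
\]
Both terms are non-decreasing for $q\ge\lambda$, the second by data processing.

\smallskip
We now compare with earlier statements. Theorems 2.1 and 2.2 of \cite{BCM} assert \eqref{eq:replica} under (h2) and the condition $n\bar p_n(1-\bar p_n)^3\to\infty$. That condition implies (h1), so these theorems are recovered in full. Condition (h1) is the one used for $r=1/2$ in \cite{DAM}, where $\eps_n$ appears as the cost of passing to the Gaussian model. For a large fixed average degree $d$ our bounds determine the mutual information per node up to $\cO(d^{-1/2})$. They do not give its exact value in that sparse regime, for which we refer to \cite{DM}.

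To write the model in the language of statistical mechanics, introduce the couplings
\begin{equation}\label{eq:xi}
\xi_{ij}\equiv\frac{\Delta_n(G_{ij}-\bar p_n)}{\bar p_n(1-\bar p_n)}\,,\qquad
|\xi_{ij}|\le\sqrt{\lambda_n}\,\eps_n\le\frac1{2K^2}\,.
\end{equation}
Let $\PP_0$ be the law under which the $G_{ij}$ are i.i.d.\ Bernoulli$(\bar p_n)$. Checking the two values of $G_{ij}$ gives
\begin{equation}\label{eq:lr}
\PP(G_{ij}\,|\,\bm X=\bm x)=\PP_0(G_{ij})\,(1+\xi_{ij}x_ix_j)\,.
\end{equation}
With $\PP_r(\bm x)\equiv\prod_i\PP_r(x_i)$, the partition function of the posterior is therefore
\[
\cZ(\bm G)\equiv\sum_{\bm x\in\cX^n}\PP_r(\bm x)\prod_{i<j}(1+\xi_{ij}x_ix_j)=\frac{\PP(\bm G)}{\PP_0(\bm G)}\,.
\]
The following standard relation is proved in Appendix~\ref{app:MI}.

\begin{proposition}[Mutual information and free energy]\label{prop:MI}
If \eqref{eq:standing} holds, then
\[
\frac1nI(\bm X;\bm G)=\frac{\lambda_n}4-\frac1n\E\ln\cZ(\bm G)+\cO(\eps_n)\,.
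\]
\end{proposition}

\section{Configuration-dependent interpolation}

For $t\in[0,1]$ let $S_t$ be a random set which contains each pair $(i,j)$, $i<j$, independently with probability $1-t$. Let $Z_1,\dots,Z_n$ be i.i.d.\ standard Gaussians. The three objects $S_t$, $\bm Z$ and $(\bm X,\bm G)$ are independent. Define the field of strength $a\in\mathbb R$ at node $i$ by
\[
h_i(a,x)\equiv\sqrt{|a|}\,Z_ix+aX_ix-\frac{|a|}2x^2\,.
\]
A \emph{trial function} is any deterministic map $q:\cX^n\times\cX^n\to\mathbb R$. Abbreviating $q=q(\bm X,\bm x)$, we define the interpolating Hamiltonian
\begin{equation}\label{eq:H}
\cH_t(\bm x)\equiv-\sum_{(i,j)\in S_t}\ln(1+\xi_{ij}x_ix_j)-\sum_{i=1}^nh_i(tq,x_i)+\frac{nt\,q^2}{4\lambda_n}\,.
\end{equation}
Its partition function, Gibbs bracket and average free energy are
\[
\cZ_t\equiv\sum_{\bm x\in\cX^n}\PP_r(\bm x)e^{-\cH_t(\bm x)},\qquad
\la A\ra_t\equiv\frac1{\cZ_t}\sum_{\bm x\in\cX^n}A(\bm x)\PP_r(\bm x)e^{-\cH_t(\bm x)},\qquad
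f_t\equiv-\frac1n\E\ln\cZ_t\,.
\]
In particular $\cZ_0=\cZ(\bm G)$. The bracket also denotes the average over two independent samples $\bm x^{(1)},\bm x^{(2)}$ of the Gibbs measure. We write $q_k\equiv q(\bm X,\bm x^{(k)})$ and introduce the overlaps
\[
Q\equiv\frac1n\sum_{i=1}^nX_ix_i\,,\qquad Q_{12}\equiv\frac1n\sum_{i=1}^nx_i^{(1)}x_i^{(2)}\,.
\]
In Section~\ref{sec:sumrule} we show that every trial function satisfies the sum rule
\begin{equation}\label{eq:sumrule}
\frac1nI(\bm X;\bm G)=\frac{\lambda_n}4+f_1+\frac1{4\lambda_n}\int_0^1dt\,\big(\cR_1+\cR_2-2\cR_3\big)+\cO(\eps_n)\,,
\end{equation}
with the three non-negative remainders
\[
\cR_1\equiv\E\big\la\big(\lambda_nQ_{12}-\sqrt{|q_1q_2|}\big)^2\big\ra_t\,,\qquad
\cR_2\equiv\E\big[\la q^2\ra_t-\la|q|\ra_t^2\big]\,,\qquad
\cR_3\equiv\E\big\la(\lambda_nQ-q)^2\big\ra_t\,.
\]
Two classical facts will be used, once each.
\begin{itemize}
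\item \textbf{Nishimori identity.} If the Gibbs measure is the conditional law of $\bm X$ given some data, then $(\bm X,\bm x)$ and $(\bm x^{(1)},\bm x^{(2)})$ have the same law under $\E\la-\ra_t$. Indeed, given the data, each pair consists of two independent samples from that conditional law.
\item \textbf{Gaussian integration by parts.} If $Z\sim\mathcal N(0,1)$ and $g$ is smooth with $g$ and $g'$ bounded, then $\E[Zg(Z)]=\E[g'(Z)]$.
\end{itemize}

\subsection{The upper bound: proof of Theorem~\ref{thm:ub}}

Take a constant trial function $q\in[0,\lambda_n]$, so that $\cR_2=0$. The last term of \eqref{eq:H} does not depend on $\bm x$. By \eqref{eq:lr}, the Gibbs measure is then the law of $\bm X$ given $S_t$, $(G_{ij})_{(i,j)\in S_t}$ and $\sqrt{tq}\,\bm X+\bm Z$. The Nishimori identity gives $\cR_1=\cR_3$, so the integrand in \eqref{eq:sumrule} is $-\cR_3\le0$. Since $S_1$ is empty, $\cZ_1$ factorizes over the nodes and $f_1=q^2/(4\lambda_n)-\psi(q)$. Thus
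\[
\frac1nI(\bm X;\bm G)\le\Psi(q,\lambda_n,r)+\cO(\eps_n)\,,
\]
and we minimize over $q$.\qed

\subsection{The lower bound: proof of Theorem~\ref{thm:lb}}

Take the trial function
\[
q(\bm X,\bm x)=\lambda_nQ\,.
\]
Then $\cR_3=0$. Since $\cR_1,\cR_2\ge0$, the sum rule gives at once
\begin{equation}\label{eq:lb1}
\frac1nI(\bm X;\bm G)\ge\frac{\lambda_n}4+f_1-C\eps_n\,.
\end{equation}
It remains to bound $f_1$, in which the graph no longer appears. For $a\in\mathbb R$ set
\[
\psi_i(a)\equiv\ln\sum_{x\in\cX}\PP_r(x)e^{h_i(a,x)}\,,\qquad\psi(a)\equiv\E\,\psi_i(a)\,.
\]
The random functions $\psi_i$ are i.i.d., and this definition of $\psi$ agrees with the earlier one when $a\ge0$. We need two elementary properties, proved in Section~\ref{sec:scalar}.

\begin{lemma}[Scalar channel]\label{lem:scalar}
Let $b\equiv K\sqrt\Lambda$ and $W\equiv\sup_{|a|\le b^2}\big|\frac1n\sum_{i=1}^n\psi_i(a)-\psi(a)\big|$. Then
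\[
\text{\rm(i)}\quad\E\,W=\cO(n^{-1/2})\,,\qquad\qquad
\text{\rm(ii)}\quad\psi(-a)\le\psi(a)\ \text{ for all }a\ge0\,.
\]
\end{lemma}

Each product $X_ix_i$ belongs to $\{K^2,K^{-2},-1\}$. Hence $\lambda_nQ$ takes its values in a deterministic set $\mathcal A\subset[-b^2,b^2]$ with at most $(n+1)^2$ elements. Bounding the term $a=\lambda_nQ$ by the sum over all $a\in\mathcal A$, we get
\[
\cZ_1\le\sum_{\bm x\in\cX^n}\PP_r(\bm x)\sum_{a\in\mathcal A}\exp\Big\{\sum_{i=1}^nh_i(a,x_i)-\frac{na^2}{4\lambda_n}\Big\}
=\sum_{a\in\mathcal A}\exp\Big\{\sum_{i=1}^n\psi_i(a)-\frac{na^2}{4\lambda_n}\Big\}\,.
\]
Taking logarithms and expectations, and then using the lemma,
\[
\frac{\lambda_n}4+f_1\ge\min_{a\in\mathcal A}\Big\{\frac{\lambda_n}4+\frac{a^2}{4\lambda_n}-\psi(a)\Big\}-\E\,W-\frac{2\ln(n+1)}n
\ge\min_{a\ge0}\Psi(a,\lambda_n,r)-\frac C{\sqrt n}\,.
\]
Together with \eqref{eq:lb1}, Remark 2 and $n^{-1/2}\le\eps_n$, this proves the theorem.\qed

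\section{The sum rule: proof of (\ref{eq:sumrule})}\label{sec:sumrule}

For a general trial function the Gibbs measure is not a posterior, and the Nishimori identity is not used in this section.

Let $f(s,t)$ be the average free energy obtained by replacing $S_t$ with $S_s$ in \eqref{eq:H}. It is a polynomial in $s$. By dominated convergence its coefficients are continuous in $t\in[0,1]$ and continuously differentiable for $t>0$. Thus $f_t=f(t,t)$ is continuous on $[0,1]$, and for $0<t<1$
\[
\frac{df_t}{dt}=D_1+D_2\,,\qquad D_1\equiv\frac{\partial f}{\partial s}(s,t)\Big|_{s=t}\,,\qquad D_2\equiv\frac{\partial f}{\partial t}(s,t)\Big|_{s=t}\,.
\]

\subsection{Term $D_1$: deleting pairs}

\begin{lemma}[One pair]\label{lem:pair}
Uniformly in $\bm X$ and in $|u|\le K^2$,
\[
\E\big[\ln(1+\xi_{ij}u)\,\big|\,\bm X\big]=\frac{\lambda_n}n\Big(X_iX_ju-\frac{u^2}2+\cO(\eps_n)\Big)\,.
\]
\end{lemma}

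\begin{proof}
Write $\xi=\xi_{ij}$. By \eqref{eq:lr}, the left side is the $\PP_0$-expectation, at fixed $\bm X$, of
\[
(1+\xi X_iX_j)\ln(1+\xi u)=\xi u+\xi^2\Big(X_iX_ju-\frac{u^2}2+\cO(\eps_n)\Big)\,.
\]
This expansion holds because $|\xi u|\le1/2$ and $\xi=\cO(\eps_n)$ by \eqref{eq:xi}. Under $\PP_0$ the variable $\xi$ has mean $0$ and variance $\lambda_n/n$.
\end{proof}

\begin{lemma}\label{lem:D1}
We have $D_1=\E\big\la\frac{\lambda_n}2Q^2-\frac{\lambda_n}4Q_{12}^2\big\ra_t+\cO(\eps_n)$.
\end{lemma}

\begin{proof}
Let $u_{ij}$ be the Gibbs average of $x_ix_j$ when $S_t$ is replaced by $S_t\setminus\{(i,j)\}$. Adding the pair $(i,j)$ to that set multiplies the partition function by $1+\xi_{ij}u_{ij}$. Each pair lies in $S_s$ independently with probability $1-s$, so the product rule gives
\[
D_1=\frac1n\sum_{i<j}\E\ln(1+\xi_{ij}u_{ij})\,.
\]
The trial function does not involve the graph, so $u_{ij}$ and $G_{ij}$ are independent given $\bm X$. By Lemma~\ref{lem:pair},
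\[
D_1=\frac{\lambda_n}{n^2}\sum_{i<j}\E\Big[X_iX_ju_{ij}-\frac{u_{ij}^2}2\Big]+\cO(\eps_n)\,.
\]
Adding the pair multiplies each Gibbs probability by $(1+\xi_{ij}x_ix_j)/(1+\xi_{ij}u_{ij})=1+\cO(\eps_n)$. Hence $u_{ij}=\la x_ix_j\ra_t+\cO(\eps_n)$, whether or not $(i,j)\in S_t$. We conclude with
\[
\frac2{n^2}\sum_{i<j}X_iX_j\la x_ix_j\ra_t=\la Q^2\ra_t+\cO\Big(\frac1n\Big)\,,\qquad
\frac2{n^2}\sum_{i<j}\la x_ix_j\ra_t^2=\la Q_{12}^2\ra_t+\cO\Big(\frac1n\Big)\,,
\]
where the errors come from the diagonal $i=j$.
\end{proof}

\subsection{Term $D_2$: increasing the field}

\begin{lemma}\label{lem:D2}
We have $D_2=\E\big\la\frac12\sqrt{|q_1q_2|}\,Q_{12}-qQ+\frac{q^2}{4\lambda_n}\big\ra_t$.
\end{lemma}

\begin{proof}
Differentiating the last two terms of \eqref{eq:H} gives
\[
D_2=\E\Big\la\frac{q^2}{4\lambda_n}-qQ\Big\ra_t
+\frac1{2n}\sum_{i=1}^n\E\Big[\big\la|q|x_i^2\big\ra_t-\frac{Z_i}{\sqrt t}\big\la\sqrt{|q|}\,x_i\big\ra_t\Big]\,.
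\]
The trial function does not involve $\bm Z$, so $\partial\cH_t/\partial Z_i=-\sqrt{t|q|}\,x_i$. Gaussian integration by parts yields
\[
\E\Big[\frac{Z_i}{\sqrt t}\big\la\sqrt{|q|}\,x_i\big\ra_t\Big]=\E\Big[\big\la|q|x_i^2\big\ra_t-\big\la\sqrt{|q|}\,x_i\big\ra_t^2\Big]\,.
\]
The terms $\la|q|x_i^2\ra_t$ cancel, and $\frac1n\sum_i\la\sqrt{|q|}\,x_i\ra_t^2=\la\sqrt{|q_1q_2|}\,Q_{12}\ra_t$.
\end{proof}

\subsection{Conclusion of the derivation}

Expanding the squares and using $\la|q_1q_2|\ra_t=\la|q|\ra_t^2$, we find
\[
2\cR_3-\cR_1-\cR_2=\E\Big\la2\lambda_n^2Q^2-\lambda_n^2Q_{12}^2+2\lambda_n\sqrt{|q_1q_2|}\,Q_{12}-4\lambda_nqQ+q^2\Big\ra_t\,.
\]
Lemmas~\ref{lem:D1} and~\ref{lem:D2} therefore show that, uniformly in $t$ and in the trial function,
\[
\frac{df_t}{dt}=\frac{2\cR_3-\cR_1-\cR_2}{4\lambda_n}+\cO(\eps_n)\,.
\]
By Proposition~\ref{prop:MI}, $\frac1nI(\bm X;\bm G)=\frac{\lambda_n}4+f_0+\cO(\eps_n)$. Substituting $f_0=f_1-\int_0^1dt\,\frac{df_t}{dt}$ gives \eqref{eq:sumrule}.\qed

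\section{The scalar channel: proof of Lemma~\ref{lem:scalar}}\label{sec:scalar}

(i) Fix a sign $\sigma\in\{-1,1\}$ and put $g_i(v)\equiv\psi_i(\sigma v^2)$ for $v\in[0,b]$. Then $g_i(0)=0$, and $g_i'(v)$ is a weighted average over $x\in\cX$ of $Z_ix+2\sigma vX_ix-vx^2$. So $|g_i'(v)|\le K|Z_i|+3bK^2$, and $g_i'(v)$ has standard deviation at most $K+3bK^2$. Since the $g_i$ are i.i.d.,
\[
\E\sup_{v\in[0,b]}\Big|\frac1n\sum_{i=1}^n\big(g_i(v)-\E g_i(v)\big)\Big|
\le\int_0^bdv\,\E\Big|\frac1n\sum_{i=1}^n\big(g_i'(v)-\E g_i'(v)\big)\Big|
\le\frac{b(K+3bK^2)}{\sqrt n}\,.
\]
Adding the bounds for the two signs proves (i).

\smallskip
(ii) This inequality is Lemma 6 of \cite{EK}, where it is obtained by interpolating between priors. Jensen's inequality suffices. Let $Y=\sqrt aX+Z$, whose law has density $L_a$ with respect to that of $Z$ by \eqref{eq:L}. As $Z$ is symmetric, $\psi(-a)=\E\ln L_a(Z-\sqrt aX)=\E\ln L_a(-Y)$. Consequently
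\[
\psi(-a)-\psi(a)=\E\ln\frac{L_a(-Y)}{L_a(Y)}\le\ln\E\,\frac{L_a(-Y)}{L_a(Y)}=\ln\E\,L_a(-Z)=0\,,
\]
which proves (ii).\qed

\appendix
\section{From the mutual information to the free energy: proof of Proposition~\ref{prop:MI}}\label{app:MI}

By \eqref{eq:lr} and $\PP(\bm G)=\PP_0(\bm G)\cZ(\bm G)$,
\[
I(\bm X;\bm G)=\E\ln\frac{\PP(\bm G\,|\,\bm X)}{\PP(\bm G)}=\sum_{i<j}\E\ln(1+\xi_{ij}X_iX_j)-\E\ln\cZ(\bm G)\,.
\]
Apply Lemma~\ref{lem:pair} with $u=X_iX_j$. Since $\E[X_i^2X_j^2]=1$, each of the $n(n-1)/2$ terms of the sum equals $\frac{\lambda_n}n\big(\frac12+\cO(\eps_n)\big)$. Dividing by $n$ and using $1/n\le\eps_n$ gives the proposition.\qed

\end{document}
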